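# The Number of Price Experiments Needed for On-Line Price Discrimination

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A firm that discriminates by delivery time must find its price schedule by trial and error. We determine how many trials this takes when the customer population is arbitrary but static, and the firm sees only the exact total profit of each schedule it posts. Customers have quasilinear utility, and their valuations are linear in $d\ge2$ private parameters from a fixed box. For fixed $d$ and $k\ge2$, a randomized algorithm can find a $k$-step schedule within $\varepsilon$ of the best one in $\varepsilon^{-2d/(d+1)}$ trading periods, and this many are necessary, both up to logarithmic factors. The exponent is independent of $k$ and always below 2. Every deterministic algorithm needs $\Omega(\varepsilon^{-(d+1)/2})$ periods. For a single news item ($d=2$) these exponents are $4/3$ and $3/2$. The same bounds hold for menus of lotteries over $d$ goods. For a single news item we also show that $k$ steps lose only $O(1/k^2)$, and that $\tilde O(\varepsilon^{-5/3})$ periods suffice to compete with any number of steps.

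*Keywords and Phrases:* price discrimination, price experiments, query complexity, information goods, stratified sampling

## 1. Introduction

A seller of information goods can offer the same content at several delays and prices, and let customers sort themselves. The best such schedule depends on how willingness to pay and impatience are jointly distributed. The seller rarely knows this distribution. It can, however, post a schedule, record the profit, and try again.

Van Bragt, Somefun, Kutschinski and La Poutré [5] automate this process with a multi-variable derivative follower. Their algorithm is deterministic, uses only total profits, and adjusts both the prices and the step length of a three-step schedule. They prove convergence for one variable and a static, unimodal profit function. They also report that extra steps brought no gain, and attribute this to the time spent on updating. How many trading periods any algorithm needs to find a good schedule is left open.

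We answer this question for static markets, with no assumption on the shape of the profit function. In the market of [5] the answer is $\varepsilon^{-4/3}$ up to logarithmic factors, for every fixed number $k\ge2$ of steps. No deterministic algorithm attains this rate. The gap widens with the number $d$ of parameters that describe a customer: the randomized exponent stays below 2, while the deterministic exponent grows linearly in $d$. By contrast, randomization does not improve the rate of global optimization over Lipschitz or Hölder classes [13].

Most earlier work counts customers. This includes results for a single price [10, 14], for independent item values [15], and for multi-dimensional distribution functions [6]. Exact queries to independent value distributions are studied in [7], and limited price changes with finitely many demand hypotheses in [8]. For menus with correlated values, Balcan and Beyhaghi [3] search a grid whose size is a power of $1/\varepsilon$ that grows with the length of the menu. Liu, Shan and Wang [12] study delay schedules for a known population. We know of no earlier determination of the number of experiments in our setting.

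Our main technical observation is that a nearly optimal schedule cannot narrowly miss much revenue, since a small discount would then improve it. This makes stratified sampling effective for *every* population. The resulting error after $T$ periods is about $T^{-1/2-1/(2d)}$, the rate familiar from Beck's jittered sampling [4] and Alexander's discrepancy bound for half-spaces [1]. Those results concern point sets, and do not limit an adaptive seller who only wants to optimize. Our lower bounds perturb an equal-revenue market (cf. [10]) that is built along rays (cf. [2]). They combine the Fourier slice theorem with a Gaussian prior, as in Heinrich [9], and with a theorem of Lewis [11].

Section 2 presents the model and the algorithm, Section 3 the theorems, and Section 4 the remaining questions. The appendices give the hard markets, the pseudo code and all proofs.

## 2. The Pricing Model

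### 2.1 The customers

A customer has a type $\theta$ in a box $\Theta\subset\mathbb R^d$, with $d\ge2$, and values version $x$ of the good at $\langle\theta,x\rangle$. Fix $H\ge8$. We treat two markets together.

- *The delay market.* A bundle of $d-1$ news items is delivered with delays $t\in[0,H]^{d-1}$. Here $\theta=(v,c)\in[0,1]\times[1/H,1]^{d-1}$ and $x=(1,-t)$, so the valuation is $v-\langle c,t\rangle$. (Nobody would accept a delay beyond $H$.) For $d=2$ these are the customers of [5] at a fixed point in time.
- *The lottery market.* There are $d$ goods with additive values $\theta\in[0,1]^d$. The vector $x\in[0,1]^d$ lists the probabilities of receiving them.

A *schedule* $P$ is a finite set of options $(x,p)$ with prices $p\ge0$. It is a *$k$-step schedule* if it has at most $k$ options. A customer takes an option that maximizes $\langle\theta,x\rangle-p$, provided this maximum is nonnegative. Ties go to the highest price, which for a single news item means the earliest delivery. We denote the payment by $r_P(\theta)\in[0,d]$.

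The population is an arbitrary Borel probability measure $\mu$ on $\Theta$. The profit is
$$R_\mu(P)=\int r_P\,d\mu .$$
Its supremum over $k$-step schedules is $\mathrm{OPT}_k(\mu)$, and over all schedules $\mathrm{OPT}_\infty(\mu)$. We use the same notation for measures of mass below 1.

### 2.2 The seller

In each trading period the seller posts any schedule $P$ and observes $R_\mu(P)$. After at most $T$ periods it recommends a $k$-step schedule $\hat P$. It *succeeds* if $R_\mu(\hat P)\ge \mathrm{OPT}_k(\mu)-\varepsilon$.

Let $T_{\rm det}(\varepsilon)$ be the least $T$ for which a deterministic algorithm succeeds on every $\mu$. Define $T_{\rm ran}(\varepsilon)$ likewise for randomized algorithms with success probability at least $2/3$. We count periods, not computation. Implied constants depend on $d$ and $H$, and also on $k$ where $k$ is said to be fixed.

### 2.3 The stratified sampling algorithm

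Let $1/h$ be an integer. Cut each side of $\Theta$ into $1/h$ equal intervals, closed on the left and, except for the last, open on the right. Their products are the *fine cells*. Let $\bar\mu$ be obtained by moving the mass of each fine cell to its lowest corner. In the delay market we first discard the customers with $v<h$, who never pay more than $h$.

**Lemma 1.** *The $\bar\mu$-mass of any box made of fine cells can be computed from the profits of at most $2^d$ schedules. Each has at most $d+1$ options, and at most $d$ in the delay market.*

These schedules charge for the best version and give inferior versions away. The profit then counts the customers in an orthant.

**Lemma 2.** *For every $k$-step schedule $P$ and $\delta>0$ there is a $k$-step schedule $P^\delta$ such that*
$$r_{P^\delta}(\theta')\ge r_P(\theta)-A\delta\qquad\text{whenever }\|\theta-\theta'\|_\infty\le\delta .$$
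*Here $A=3kdH$. In the delay market with $d=2$ one can take $A=3H+1$ for all $k$.*

The first part is the standard device of giving larger discounts on more expensive options (see, e.g., [3]). The lemma implies
$$\mathrm{OPT}_k(\bar\mu)\ge \mathrm{OPT}_k(\mu)-(A+1)h,\qquad R_\mu(P^h)\ge R_{\bar\mu}(P)-Ah. \tag{2.1}$$

Now let $n$ be a power of two and $h=n^{-d}$. The algorithm groups the fine cells into $n^d$ equal *coarse cells*, $n$ along each side, and measures the mass $m_I$ of each coarse cell $I$. By repeated halving it draws $\lceil m_In^d\rceil$ independent points from $\bar\mu$ conditioned on $I$. These points share the weight $m_I$ equally. The algorithm then optimizes against the resulting artificial population $\nu$. Pseudo code is given in Appendix 2.

The estimate $R_\nu(P)$ is unbiased, and its error comes only from coarse cells in which customers pay different amounts. A discount of order $1/n$ would make everyone in such a cell pay nearly the highest of these amounts. This bounds the variance in terms of
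$$\Delta(P)=\mathrm{OPT}_k(\bar\mu)-R_{\bar\mu}(P).$$

**Lemma 3.** *Every $k$-step schedule $P$ satisfies $\operatorname{Var}R_\nu(P)\le d\,n^{-d}\,(\Delta(P)+A/n)$.*

**Proposition 1.** *The algorithm uses $O(n^d\log n)$ periods. With probability at least $0.9$,*
$$\mathrm{OPT}_k(\mu)-R_\mu(\hat P)=O\!\left(\sqrt{\frac{Ak\log(kn)}{n^{d+1}}}+\frac{k\log(kn)}{n^d}\right).$$

## 3. Results

For a fixed number of steps, stratified sampling is optimal up to logarithmic factors.

**Theorem 1.** *Fix $d\ge2$ and $k\ge2$. In both markets, as $\varepsilon\to0$,*
$$T_{\rm ran}(\varepsilon)=\Omega\!\left(\frac{\varepsilon^{-2d/(d+1)}}{\log(1/\varepsilon)}\right)\qquad\text{and}\qquad T_{\rm ran}(\varepsilon)=O\!\left(\varepsilon^{-2d/(d+1)}\log^2(1/\varepsilon)\right).$$

**Theorem 2.** *Fix $d\ge2$ and $k\ge2$. In both markets, as $\varepsilon\to0$,*
$$T_{\rm det}(\varepsilon)=\Omega\big(\varepsilon^{-(d+1)/2}\big)\qquad\text{and}\qquad T_{\rm det}(\varepsilon)=O\big(\varepsilon^{-d}\big).$$

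Since $(d+1)/2>2d/(d+1)$ for all $d\ge2$, randomization always saves a power of $1/\varepsilon$.

We prove both lower bounds for a stronger seller, who in each period is told $\int f\,d\mu$ for a bounded measurable function $f$ of its choice. Replacing profit by another population average therefore cannot improve the exponent in Theorem 1.

The lower bounds also hold when the benchmark and the recommendation are restricted to the three equal-length steps of [5]. Indeed, the good schedules in our hard markets have two options, one of them immediate. A third step with a small enough discount is never chosen.

Exact observation is not essential for Theorem 1. With stochastic entry of customers, the theorem still gives the number of schedules that must be tried.

**Corollary 1.** *Fix $d,k\ge2$ and $K\ge d+1$. Suppose each posted schedule has at most $K$ options, and the seller observes the choices of $s$ customers drawn independently from $\mu$. The lower bound of Theorem 1 holds for every $s$. The upper bound holds for some $s=\varepsilon^{-O(1)}$, using only total profits.*

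Finally, we let the number of steps grow in the market of [5].

**Theorem 3.** *Consider the delay market with $d=2$.*

*(a) Every population satisfies $\mathrm{OPT}_\infty(\mu)-\mathrm{OPT}_k(\mu)=O(k^{-2})$.*

*(b) A randomized algorithm that posts $O(\varepsilon^{-5/3}\log^2(1/\varepsilon))$ two-step schedules finds, with probability at least $0.9$, an $O(\varepsilon^{-1/2})$-step schedule with profit at least $\mathrm{OPT}_\infty(\mu)-\varepsilon$.*

A loss of order $k^{-2}$ is classical for smooth one-dimensional types [16]. Part (a) allows two parameters with any joint distribution.

## 4. Conclusions

In a static market with a fixed number of steps, the exponent of the number of price experiments is set by the dimension of the customers. Its value is $2d/(d+1)$, and attaining it requires randomization.

Two exponents remain undetermined. The deterministic exponent lies between $(d+1)/2$ and $d$, and we prove no matching lower bound for Theorem 3(b). Our upper bounds also do not cover demand that changes during the experiments.

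## APPENDICES

## 1. Description and analysis of the hard markets

Let $x^*$ be the version that everyone values most: $(1,0,\dots,0)$ in the delay market and $(1,\dots,1)$ in the lottery market. Put $\omega_0=(1,\frac34,\dots,\frac34)$ and $q=\langle\omega_0,x^*\rangle$.

In the delay market let $\gamma=1$ and $t^0_i=2/(3(d-1))$. In the lottery market let $\gamma=\frac12$ and $t^0_i=-1$. In both cases $\langle\omega_0,\gamma(1,-t^0)\rangle=q/2$. For $L=(t,b)$ in a small cube $U$ centered at $L_0=(t^0,q/(4\gamma))$, define
$$P_L=\{(x^*,\,5q/8),\ (\gamma(1,-t),\,\gamma b)\}.$$
Under $P_{L_0}$, type $\omega_0/4$ strictly prefers not to buy, and type $\omega_0$ strictly prefers $x^*$.

Let $\mu_0$ be the law of $\rho\omega$, where $\omega=(1,\omega')$ and $\omega'$ is uniform on a small cube centered at $(\frac34,\dots,\frac34)$. The scalar $\rho\in[\frac14,1]$ is independent of $\omega$, with $\Pr(\rho\ge s)=1/(4s)$ on that interval. We take both cubes so small that $\mu_0$ is supported on $\Theta$, and that the two strict preferences persist for all $\omega$ and all $L\in U$.

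**Lemma 4.** *Every $P_L$ with $L\in U$ maximizes $R_{\mu_0}$ over all schedules.*

Write $\theta=(\theta_1,\theta')$. Choose a cube $W$ centered at $\omega_0/2$ on which $\mu_0$ has density at least some $\beta>0$, and on which $\langle\theta,x^*\rangle<5q/8$. On $W$,
$$r_{P_L}(\theta)=\gamma b\cdot\mathbf 1[\theta_1\ge b+\langle t,\theta'\rangle].$$
For $L=L_0$ the boundary hyperplane passes through the center of $W$. Shrink $U$ so that $b$ and $t_1$ stay away from zero, and so that all these hyperplanes stay inside $W$ as $\theta'$ ranges over some fixed $(d-1)$-dimensional cube $W'$.

For a large integer $n$, cut $W$ into $N=n^d$ equal cubes $I$, called *cells*. Let $\varphi_I$ equal $+1$ on the upper half of $I$ in the direction $\theta_1$, $-1$ on the lower half, and $0$ elsewhere. For $a\in[-1,1]^N$, the measure
$$\mu_a=\mu_0+\beta\sum_I a_I\varphi_I\,d\theta$$
is a population. For a bounded function $f$, define $[f]\in\mathbb R^N$ by $[f]_I=\operatorname{vol}(I)^{-1}\int f\varphi_I\,d\theta$. Then
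$$\int f\,d\mu_a=\int f\,d\mu_0+\beta\operatorname{vol}(W)\,n^{-d}\,\langle a,[f]\rangle. \tag{A.1}$$
Each period thus reveals one linear functional of $a$. Put $z(P)=[r_P]$.

**Lemma 5.** *Fix $k$. There are vectors $y(L)\in\mathbb R^N$ and a constant $\zeta>0$ with the following properties for large $n$.*

*(a) For every $k$-step schedule $P$, the vector $z(P)$ has $O(n^{d-1})$ nonzero entries, each of absolute value at most $d$.*

*(b) For $L\in U$, the vectors $y=y(L)$ and $z=z(P_L)$ satisfy*
$$\|y\|_\infty=O(1),\qquad 0\le y_Iz_I=O(y_I^2),\qquad \langle y,z\rangle\ge\zeta n^{d-1}.$$

*(c) If $L$ is uniform on $U$, then $\mathbb E\langle a,y(L)\rangle^2=O(\|a\|_2^2/n)$ for all $a\in\mathbb R^N$.*

By (b), the perturbation $y(L)$ favors $P_L$. By (c), a single measurement says little about a typical $y(L)$.

## 2. Technical description of the algorithm

**Algorithm 1.** Stratified sampling, with $n$ a power of two and $h=n^{-d}$. Masses refer to $\bar\mu$ and are measured by Lemma 1.

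```
1  ν = 0
2  for each coarse cell I
3     m = mass(I);  s = ⌈m * n^d⌉
4     repeat s times
5        B = I
6        while B is not a fine cell
7           halve B into B1 and B2  //cycle through the coordinates
8           B = B1 with probability mass(B1)/mass(B), else B = B2
9        add to ν an atom of weight m/s at the lowest corner of B
10 choose a k-step schedule P with R_ν(P) ≥ OPT_k(ν) - h
11 recommend P^h                    //see Lemma 2
```

## 3. Proofs

**Proof of Lemma 1.** By inclusion–exclusion, the mass of a box is a signed sum of at most $2^d$ orthant masses $\bar\mu\{\theta\ge s\}$, where $s$ is the lowest corner of a fine cell.

In the delay market we may assume $s_1\ge h$, because lower values have been discarded. Offer immediate delivery at price $s_1$. For each $i\ge2$, offer for free the version that delays only the item with decay rate $\theta_i$, by $s_1/s_i\le H$. A customer pays exactly when $\theta\ge s$. The profit is therefore $s_1\bar\mu\{\theta\ge s\}$.

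In the lottery market the orthant at $s=0$ has mass 1. Otherwise offer $x^*$ at price $h$. For each $i$ with $s_i>0$, offer for free the version that withholds only good $i$, with probability $h/s_i\le1$. The profit is $h\bar\mu\{\theta\ge s\}$. QED

**Proof of Lemma 2.** The two types value every version within $\delta'=dH\delta$ of each other. Number the options by increasing price, and replace $p_j$ by $\max(p_j-3j\delta',0)$.

Suppose $\theta$ chose option $j$. We may assume $p_j>3k\delta'$, since otherwise there is nothing to prove. At the new prices, $\theta'$ strictly prefers $j$ to not buying. It also strictly prefers $j$ to every $i<j$, because the discounts differ by at least $3\delta'>2\delta'$. Hence $\theta'$ buys some $i\ge j$ and pays at least $p_j-3k\delta'$.

For a single news item, instead replace the price $p$ at delay $t$ by $\max(p+2\delta t-A\delta,0)$, where $A=3H+1$. Suppose $(v,c)$ chose $(t,p)$ with $p>A\delta$. For $(v',c')$ the new utility of this option is at least $-\delta-3H\delta+A\delta=0$. Since $c'+2\delta>c$, every option with a longer delay is now strictly worse for this type. So $(v',c')$ buys an option with delay at most $t$. The old price of that option was at least $p$, or $(v,c)$ would have preferred it. Its new price is thus at least $p-A\delta$. QED

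**Proof of Lemma 3.** Let $M_I$ be the largest value of $r_P$ on the coarse cell $I$. Under $\bar\mu$ conditioned on $I$,
$$\operatorname{Var}_I r_P\le \mathbb E_I(M_I-r_P)^2\le d\,\mathbb E_I(M_I-r_P)\le d\,\mathbb E_I\big(r_{P^{1/n}}-r_P+A/n\big),$$
where the last step is Lemma 2. The sample points are independent and have weights at most $n^{-d}$. Therefore
$$\operatorname{Var}R_\nu(P)\le n^{-d}\sum_I m_I\operatorname{Var}_I r_P\le d\,n^{-d}\big(R_{\bar\mu}(P^{1/n})-R_{\bar\mu}(P)+A/n\big).$$
Finally, $R_{\bar\mu}(P^{1/n})\le\mathrm{OPT}_k(\bar\mu)$. QED

**Proof of Proposition 1.** At most $2n^d$ points are drawn, each with $O(\log n)$ halvings. This gives the number of periods.

Put $\Lambda=k\log(kn)$ and $\eta=\sqrt{A\Lambda/n^{d+1}}+\Lambda/n^d$. A $k$-step schedule is a point of $\mathbb R^{k(d+1)}$. Its choices at the $h^{-d}$ fine corners are determined by the signs of $O(k^2h^{-d})$ affine functions of that point. There are thus $e^{O(\Lambda)}$ choice patterns. Prices that are actually paid lie in $[0,d]$, and we group them into intervals of length $h$. This gives a family of $e^{O(\Lambda)}$ $k$-step schedules whose payments approximate those of any $k$-step schedule within $h$ at every fine corner.

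Now $R_\nu(P)$ has mean $R_{\bar\mu}(P)$ and is a sum of independent terms in $[0,dn^{-d}]$. Apply Bernstein's inequality, Lemma 3 and a union bound. With probability at least $0.9$, all $P$ in the family satisfy
$$|R_\nu(P)-R_{\bar\mu}(P)|=O\Big(\sqrt{\Lambda n^{-d}(\Delta(P)+A/n)}+\Lambda n^{-d}\Big)\le\tfrac12\Delta(P)+O(\eta).$$
Since $h=O(\eta)$, the last bound extends to all $k$-step schedules.

Applied to a schedule with $\Delta\le h$, it gives $\mathrm{OPT}_k(\nu)\ge\mathrm{OPT}_k(\bar\mu)-O(\eta)$. Applied to the schedule $P$ of line 10, it gives
$$R_\nu(P)\le\mathrm{OPT}_k(\bar\mu)-\tfrac12\Delta(P)+O(\eta).$$
Hence $\Delta(P)=O(\eta)$. As $Ah=O(\eta)$, Eq. (2.1) completes the proof. QED

**Proof of Lemma 4.** Fix a schedule $P$ and a direction $\omega$, and let $u(\rho)$ be the utility of type $\rho\omega$. This type pays $\rho u'(\rho)-u(\rho)$, except at finitely many $\rho$. The variable $\rho$ has density $1/(4\rho^2)$ on $[\frac14,1)$ and an atom of mass $\frac14$ at 1. The mean payment along the ray is therefore
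$$\tfrac14\Big[\frac{u(\rho)}{\rho}\Big]_{1/4}^{1}+\tfrac14r_P(\omega)=\tfrac14\big(u(1)+r_P(\omega)\big)-u(\tfrac14)\le\tfrac14\langle\omega,x^*\rangle .$$
Equality holds when type $\omega$ buys $x^*$ and $u(\frac14)=0$. Both conditions hold for $P_L$. QED

**Proof of Lemma 5.** (a) The function $r_P$ is constant on each region cut out by $O(k^2)$ hyperplanes. Each hyperplane meets $O(n^{d-1})$ cells. On all other cells $z_I=0$, since $\varphi_I$ has mean zero.

(b) Put $\xi_L(\theta)=n(\theta_1-\langle t,\theta'\rangle-b)$. There is a constant $s_0$ such that $|\xi_L|\le s_0$ on every cell that meets the hyperplane $\xi_L=0$.

Let $\psi(s)=\operatorname{sign}(s)$ on $[-s_0,s_0]$. On $(s_0,s_0+1]$ let $\psi$ be a polynomial, and elsewhere let it vanish. Choose the polynomial so that $\int s^j\psi(s)\,ds=0$ for $0\le j<d$. The Fourier transform then satisfies $|\hat\psi(s)|=O(\min(1,|s|^d))$, and hence
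$$|\hat\psi(s)|^2=O(|s|^{d-1}). \tag{A.2}$$

Define $y(L)=[\psi\circ\xi_L]$, so that $\|y\|_\infty=O(1)$. On a cell that meets the hyperplane we have $r_{P_L}=\frac12\gamma b(1+\psi\circ\xi_L)$ almost everywhere, so $z_I=\frac12\gamma b\,y_I$. On other cells $z_I=0$. This proves the claim about $y_Iz_I$, and it gives $\langle y,z\rangle=2\|z\|_2^2/(\gamma b)$.

To bound $\|z\|_2$, integrate $\sum_I\varphi_I$ in the direction $\theta_1$, from a height $\tau$ upward. If $\tau$ lies in the range of $W$, the result is the distance from $\tau$ to the nearest level that bounds a cell. Otherwise the result is zero. Thus
$$\sum_I z_I\ge\frac{\gamma b\,n^d}{\operatorname{vol}(W)}\int_{W'}\operatorname{dist}\big(b+\langle t,\theta'\rangle,\ \text{cell levels}\big)\,d\theta'.$$
Since $t_1$ stays away from zero, the height passes $\Omega(n)$ levels along each line across $W'$ in the first coordinate direction. The integral is therefore $\Omega(1/n)$, and $\sum_Iz_I=\Omega(n^{d-1})$. Part (a) and the Cauchy–Schwarz inequality give $\|z\|_2^2=\Omega(n^{d-1})$.

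(c) Let $f=\sum_Ia_I\varphi_I/\operatorname{vol}(I)$, so that $\|f\|_2^2=O(n^d\|a\|_2^2)$. Then $\langle a,y(L)\rangle$ equals
$$F(t,b)=\int f\cdot(\psi\circ\xi_L)\,d\theta,$$
which is defined for all $(t,b)\in\mathbb R^d$. The Fourier transform of $F$ in $b$ is $n^{-1}\hat\psi(-s/n)\hat f(s,-st)$. Plancherel's theorem, the substitution $s'=-st$ and Eq. (A.2) give
$$\iint F^2\,db\,dt=\frac1{2\pi n^2}\iint\frac{|\hat\psi(-s/n)|^2}{|s|^{d-1}}\,|\hat f(s,s')|^2\,ds'\,ds=O\big(n^{-d-1}\|f\|_2^2\big).$$
Restrict the integral to $U$ and divide by its volume. QED

**Proof of Theorem 1.** For the upper bound, apply Proposition 1 with $n^{d+1}$ of the order of a large constant times $\varepsilon^{-2}\log(1/\varepsilon)$. The lower bound takes three steps.

*The random market.* Let $g$ be a standard Gaussian vector in $\mathbb R^N$. For a large constant $C$, with probability $1-o(1)$,
$$\|g\|_\infty\le C\sqrt{\log n},\qquad \sup_P|\langle g,z(P)\rangle|\le M:=C\sqrt{n^{d-1}\log n}, \tag{A.3}$$
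where $P$ ranges over $k$-step schedules.

To see the second bound, note that $r_P$ is almost everywhere a combination of at most $k$ indicator functions with coefficients in $[0,d]$. Each is the indicator of an intersection of at most $k$ half-spaces. Hence $n^{O(1)}$ schedules approximate all $r_P$ within $n^{-2d}$ in $L^1(W)$, and so approximate all $z(P)$ within $O(n^{-d})$ in $\ell_1$. Lemma 5(a) gives $\|z(P)\|_2^2=O(n^{d-1})$, and a union bound proves (A.3).

Let $L$ be uniform on $U$ and independent of $g$. Put
$$a=\sigma\big(g+\alpha y(L)\big),\qquad \alpha=\frac{8M}{\zeta n^{d-1}},\qquad\sigma=\frac1{2C\sqrt{\log n}}.$$
Since $\alpha\to0$, the event (A.3) implies $a\in[-1,1]^N$ for large $n$. For other $a$ we still answer by Eq. (A.1). We extend the algorithm arbitrarily to such answers, so that it always stops after $T$ periods with a $k$-step schedule.

*The seller cannot locate $L$.* Let $\mathsf P_1$ be the joint law of $L$, the algorithm's random choices and the answers. Let $\mathsf P_0$ be the corresponding law when $a=\sigma g$.

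By Eq. (A.1), each period reveals $\langle a,e_i\rangle$ for an adaptively chosen vector $e_i$. For $T<N$ we may take these vectors to be orthonormal, by the Gram–Schmidt process. Given $L$ and the past, the $i$th answer divided by $\sigma$ is then normal with variance 1. Its mean is $0$ under $\mathsf P_0$ and $\alpha\langle e_i,y(L)\rangle$ under $\mathsf P_1$.

Under $\mathsf P_0$, the whole run is independent of $L$. The chain rule and Lemma 5(c) give
$$\mathrm{KL}(\mathsf P_0\,\|\,\mathsf P_1)=\frac{\alpha^2}2\sum_{i=1}^T\mathbb E_0\langle e_i,y(L)\rangle^2=O\Big(\frac{T\log n}{n^d}\Big).$$
Suppose $T$ is at most a small constant times $n^d/\log n$. By Pinsker's inequality, the two laws then differ by at most $0.1$ in total variation.

By Lemma 5(a) and (c), $\mathbb E_0\langle y(L),z(\hat P)\rangle^2=O(n^{d-2})$. Hence the event
$$\langle y(L),z(\hat P)\rangle\le\tfrac12\zeta n^{d-1} \tag{A.4}$$
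has probability $1-o(1)$ under $\mathsf P_0$, and at least $0.9-o(1)$ under $\mathsf P_1$.

*The loss.* When (A.3) and (A.4) both hold, Lemma 4, Lemma 5(b) and Eq. (A.1) give
$$R_{\mu_a}(P_L)-R_{\mu_a}(\hat P)\ge\beta\operatorname{vol}(W)\,n^{-d}\sigma\big(\tfrac12\alpha\zeta n^{d-1}-2M\big)=\beta\operatorname{vol}(W)\,n^{-(d+1)/2}.$$
By averaging, some fixed population produces this loss with probability greater than $1/3$. Choose $n$ of order $\varepsilon^{-2/(d+1)}$ such that the loss exceeds $\varepsilon$. QED

**Proof of Theorem 2.** For the upper bound, take $h$ to be a small constant times $\varepsilon$. Measure every fine cell by Lemma 1, optimize against $\bar\mu$, and use Eq. (2.1).

For the lower bound, run the algorithm on $\mu_0$. Let $E\subset\mathbb R^N$ be spanned by $z(\hat P)$ and the vectors $[f]$ of its measurements. Put $m=\dim E\le T+1$.

By Lewis's theorem [11], $E$ has a basis $e_1,\dots,e_m$ such that, with $w_I=(\sum_ie_{iI}^2)^{1/2}$,
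$$\sum_{I:\,w_I>0}\frac{e_{iI}e_{jI}}{w_I}=\delta_{ij},\qquad\sum_Iw_I=m.$$
(Take a basis of maximal determinant subject to $\sum_Iw_I=m$, and differentiate.) For $e=\sum_i\lambda_ie_i$ we have $|e_I|\le\|\lambda\|_2w_I$. Therefore $\|\lambda\|_2^2=\sum_{w_I>0}e_I^2/w_I\le\|\lambda\|_2\|e\|_1$, that is,
$$\|\lambda\|_2\le\|e\|_1. \tag{A.5}$$

For a large constant $D$, let $G=\{I:w_I\le Dm/N\}$. At most $N/D$ cells lie outside $G$. Let $L$ be uniform on $U$, and write $y=y(L)$ and $z=z(P_L)$. Let $y'$ equal $y$ on $G$ and zero elsewhere, and put $S^2=\sum_i\langle e_i,y'\rangle^2$.

Apply Lemma 5(c) to the unit vectors and to the restrictions of the $e_i$ to $G$. With Lemma 5(b), this gives
$$\mathbb E\sum_{I\notin G}y_Iz_I=O\Big(\frac{n^{d-1}}D\Big),\qquad \mathbb E S^2=O\Big(\frac1n\sum_{I\in G}w_I^2\Big)=O\Big(\frac{Dm^2}{n^{d+1}}\Big).$$
Both random variables are nonnegative. For large enough $D$, Markov's inequality therefore provides an $L$ with
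$$\langle y',z\rangle\ge\tfrac12\zeta n^{d-1},\qquad S=O\big(m\,n^{-(d+1)/2}\big).$$

By Eq. (A.5), every $e\in E$ satisfies $|\langle e,y'\rangle|\le S\|e\|_1$. Consequently,
$$\tfrac12\zeta n^{d-1}\le\langle y',z-e\rangle+S\|e\|_1\le(\|y\|_\infty+S)\,\|z-e\|_1+S\|z\|_1 .$$
Suppose $T+1$ is at most a small constant times $n^{(d+1)/2}$. Since $\|z\|_1=O(n^{d-1})$, the last term is then at most $\frac14\zeta n^{d-1}$. So the $\ell_1$-distance from $z$ to $E$ is $\Omega(n^{d-1})$.

By linear programming duality, some $a\in[-1,1]^N$ is orthogonal to $E$ and has $\langle a,z\rangle=\Omega(n^{d-1})$. On $\mu_a$ the algorithm receives the same answers as on $\mu_0$, so it recommends the same $\hat P$. By Eq. (A.1) and Lemma 4,
$$R_{\mu_a}(\hat P)=R_{\mu_0}(\hat P)\le R_{\mu_0}(P_L)\le R_{\mu_a}(P_L)-\Omega(1/n).$$
Choose $n$ to be a small constant times $1/\varepsilon$. QED

**Proof of Corollary 1.** The law of the observed choices is determined by at most $K$ market shares, each of the form $\int f\,d\mu$. The stronger seller of Section 3 can therefore simulate one period with $K$ measurements. This gives the lower bound.

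For the upper bound, Lemma 1 involves only $n^{O(1)}$ distinct schedules. Post each at most once, and regard all their empirical profits as drawn in advance. They give an estimate for the mass of every box.

Consider the tree of halvings from $\Theta$, through the coarse cells, down to the fine cells. Give the root its estimated mass, clipped to $[0,1]$. Give each first child its estimated mass, clipped between zero and the mass of its parent. Give the second child the remainder. This defines a measure $\mu'$ on the fine corners.

The error at a node is at most twice the error at its parent, plus one estimation error. The depth is $O(\log n)$. By Hoeffding's inequality, some $s=n^{O(1)}$ therefore ensures $\|\mu'-\bar\mu\|_1\le h$ with probability at least $0.9$. Algorithm 1 can be run exactly on $\mu'$ within $O(n^d\log n)$ periods. The proof of Proposition 1 applies with $\mu'$ in place of $\bar\mu$, at an additional loss of $O(h)$. QED

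**Proof of Theorem 3.** (a) Take a schedule $P$ with delays $t_j$ and prices $p_j$. For $0\le c<2$ put $\ell(c)=\min_j(p_j+ct_j)$. Its right derivative $t(c)$ is a nonincreasing step function with values in $[0,H]$. Customer $(v,c)$ pays $\ell(c)-ct(c)$ if $v\ge\ell(c)$, and nothing otherwise. Conversely, any such step function, together with a value $\ell(0)\ge0$, defines a schedule with one option per step.

Let $m\ge1$ be an integer. Cut $[0,2)$ at the multiples of $1/m$ and wherever $\lfloor mt(c)\rfloor$ changes. This gives $O(m)$ blocks of length at most $1/m$, on each of which $t$ varies by at most $1/m$.

On one block, consider the nonincreasing step functions that jump only where $t$ does, and stay between the minimum and maximum of $t$ on that block. They form a simplex whose vertices have at most one jump. Intersect this simplex with the hyperplane of functions that have the same integral as $t$. The vertices of the intersection lie on edges of the simplex, so they have at most two jumps. On the block, $t$ is a convex combination of these vertices.

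Choosing a random vertex in each block accordingly gives a nonincreasing function $\tilde t$ with $O(m)$ steps and $\mathbb E\tilde t=t$. Put $\tilde\ell(c)=\ell(0)+\int_0^c\tilde t$, so that $\mathbb E\tilde\ell=\ell$. The functions $\tilde\ell$ and $\ell$ agree at the ends of the blocks, and hence $|\tilde\ell-\ell|\le m^{-2}$.

Take the schedule defined by $\tilde\ell$ and lower all its prices by $m^{-2}$, stopping at zero. Every customer who bought under $P$ now pays at least $\tilde\ell(c)-c\tilde t(c)-m^{-2}$. The expectation of this amount is $r_P(v,c)-m^{-2}$. Some schedule with $O(m)$ steps therefore earns at least $R_\mu(P)-m^{-2}$, which proves (a).

(b) By (a), some $k=O(\varepsilon^{-1/2})$ loses at most $\varepsilon/2$. Apply Proposition 1 with $A=3H+1$, and with $n^3$ of the order of a large constant times $\varepsilon^{-5/2}\log(1/\varepsilon)$. The further loss is at most $\varepsilon/2$. The algorithm posts $O(n^2\log n)$ schedules, each with two steps by Lemma 1. QED
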